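\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\E}{\mathcal E}
\newcommand{\e}{\mathrm e}
\newcommand{\id}{\mathrm{id}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Exact Amplification for Tensors\\ and Other Nearest Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Repeating the map $A\mapsto AA^TA$ and normalizing turns almost every matrix into the nearest rank one matrix of unit length. We determine which nearest point problems can be solved by such an iteration. An irreducible real algebraic variety has a rational map whose iterates converge to the Euclidean nearest point, for all starting points near some nonsingular point, if and only if it is an isoparametric submanifold or a focal manifold of one. In that case we construct a rational map that works for almost every starting point. The unit rank one tensors with at least 3 nontrivial modes are not of this form, so no rational map and no normalized homogeneous polynomial map amplifies them exactly. We also prove that the amplification maps of Tokcan, Gryak, Najarian and Derksen drive almost every tensor to a rank one limit. For the maps attached to their degree $d$ norms, this limit tends to the best rank one direction as $d\to\infty$, for almost every tensor.
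\end{abstract}

\section{Introduction}\label{sec:intro}
A basic task in data analysis is to replace a data point by the nearest point of a model, such as a set of low rank arrays. For several matrix models this can be done by applying one polynomial map over and over. The map $A\mapsto AA^TA$, followed by normalization, drives almost every matrix to the nearest rank one matrix of unit length. The Newton--Schulz map $A\mapsto (3A-AA^TA)/2$ drives a nearly orthogonal matrix to the nearest orthogonal matrix (\cite{Higham}). The map $A\mapsto 3A^2-2A^3$ does the same for symmetric matrices and orthogonal projections (\cite{McWeeny}). These iterations overwrite the data in their first step, and yet the limit is the exact answer. For tensors of order $\geq 3$, best rank one approximation is NP-hard (\cite{HL}), but this does not exclude a similar iteration of high degree or with slow convergence.

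Tokcan, Gryak, Najarian and Derksen \cite{TGND} introduced {\em tensor amplification} as an analog of $A\mapsto AA^TA$. Their maps are gradients of polynomial norms that approximate the spectral norm. In experiments the maps improve the initial guess for alternating least squares, and they were later used for denoising (\cite{GND}). The analogy raises two questions. Do the iterates converge to rank one tensors? Can some amplification map, perhaps of much higher degree, converge to the {\em best} rank one approximation?

We answer both questions, and we answer the second one for every irreducible real algebraic model. The answer involves isoparametric submanifolds, which we review in Section~\ref{sec:iso}. In Section~\ref{sec:nec} we show that an exact iteration forces the model to have constant principal curvatures. In Section~\ref{sec:con} we construct exact iterations for all such models. The main result is the resulting classification (Theorem~\ref{thm:main}). In Section~\ref{sec:tensor} we apply it to tensors (Theorem~\ref{thm:notensor}) and study the limits of the maps of \cite{TGND} (Theorems~\ref{thm:rankone} and~\ref{thm:larged}).

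\subsection{Notation and Preliminaries}\label{sec:notation}
We write $u\cdot v$ and $\|u\|$ for the inner product and norm of $\R^N$. For tensors this is the Frobenius norm, and tensors are denoted by calligraphic letters. ``Almost every'' and ``null set'' refer to Lebesgue measure.

Let $X\subseteq\R^N$ be an irreducible real algebraic variety of dimension $n$. Its nonsingular points form a real analytic manifold $X^\circ$, and every nonempty open subset of $X^\circ$ is Zariski dense in $X$ (see \cite{BCR}). For $x\in X^\circ$, let $T_x$ be the tangent space, $N_x=T_x^\perp$ the normal space, and $P_x$ the orthogonal projection onto $T_x$. The entries of $P_x$ are regular functions on $X^\circ$, that is, rational functions without poles.

For $u\in\R^N$ define $f_u(x)=\frac12\|x-u\|^2$. We call $x\in X^\circ$ a {\em critical point} of $u$ if it is critical for the restriction of $f_u$ to $X^\circ$. This means that $(x,u)$ lies in
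\begin{equation}
\mathcal C=\{(x,u): x\in X^\circ,\ u-x\in N_x\},
\end{equation}
the Euclidean distance correspondence of \cite{DHOST}. The set $\mathcal C$ is the image of $X^\circ\times\R^N$ under the regular map $(x,w)\mapsto(x,x+w-P_xw)$. This gives an {\em identity principle}: a regular function on $\mathcal C$ that vanishes on a nonempty open subset vanishes everywhere.

If $u$ is close to $x_0\in X^\circ$, then $u$ has a unique nearest point $\pi(u)$ in $X$. The map $\pi$ is analytic there, and the pairs $(\pi(u),u)$ fill a neighborhood of $(x_0,x_0)$ in $\mathcal C$.

For $\xi\in N_x$, the {\em shape operator} $A_\xi$ is the symmetric operator on $T_x$ such that $P_x\dot\xi=-A_\xi\dot x$ for every normal field $\xi(t)$ along a curve $x(t)$. Such a field is {\em parallel} if $\dot\xi\in T_x$. The Hessian of $f_u$ at a critical point $x$ is $I-A_{u-x}$. The critical point is {\em nondegenerate} if this operator is invertible.

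\subsection{Exact amplification}
\begin{definition}\label{def:exact}
An {\bf amplification map} for $X$ is either
\begin{enumerate}
\item[(a)] a rational map $\theta$ from $\R^N$ to itself, or
\item[(b)] when $X$ lies in the unit sphere, a map $\theta=\Phi/\|\Phi\|$ where $\Phi$ is a homogeneous polynomial map from $\R^N$ to itself.
\end{enumerate}
It is {\bf exact at} $u$ if the iterates $\theta^t(u)$ are defined and converge to a point of $X$ nearest to $u$. It is {\bf exact near} a point or a set if it is exact at all points of a neighborhood.
\end{definition}
We impose no bound on the degree, no symmetry, and no rate of convergence. The essential restriction is that $\theta$ sees only the current iterate. Methods that keep the original data, such as alternating least squares, are not amplification maps.

Theorem~\ref{thm:main} states that some amplification map is exact near some nonsingular point of $X$ if and only if $X$ is an isoparametric submanifold or a focal manifold of one. When this holds, there is a rational map that is exact at almost every point of $\R^N$. By a theorem of Thorbergsson \cite{Thorbergsson}, these varieties are, up to a rigid motion, the products of
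\begin{enumerate}
\item affine spaces;
\item orbits of isotropy representations of symmetric spaces, which include the (connected) matrix models above;
\item isoparametric hypersurfaces in spheres and their focal manifolds.
\end{enumerate}
The third class contains models without a transitive symmetry group (Example~\ref{ex:clifford}).

The best known impossibility theorem for iterations is McMullen's theorem on root finding \cite{McMullen}. It concerns complex maps that keep the data as a parameter, and its methods are different. The reduction of nearest point problems to a linear section is known for polar representations (\cite{BD}), and our construction uses the same reduction. On the geometric side, the closest result is the theorem of Carter and West \cite{CW}, who characterize isoparametric submanifolds by the way their distance functions degenerate. Our proof uses round spheres of critical points and their antipodal maps, a tool from the theory of Dupin and isoparametric submanifolds (\cite{Pinkall,Terng85}).

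\subsection{Amplification of tensors}
Let $X$ be the set of unit rank one tensors in $\R^{p_1\times\cdots\times p_k}$, with all $p_i\geq2$. If $x\in X$ is nearest to $\T$, then $(\T\cdot x)x$ is a best rank one approximation of $\T$. We call $x$ a {\em best rank one direction}. We show that exact amplification is possible if and only if $k\leq2$, and we obtain similar statements for symmetric and alternating tensors. Related failures of the matrix theory are known. Subtracting a best rank one approximation can increase the rank (\cite{SC}). Turatti \cite{Turatti} showed that a general tensor of order $\geq3$ whose format satisfies the triangle inequalities is determined up to a scalar by its singular tuples.

Part of the matrix theory does survive. We prove that the normalized gradients of the norms $\|\cdot\|_{\sigma,d}$ (for even $d\geq4$ and every order) and $\|\cdot\|_\#$ (for order 3) of \cite{TGND} drive almost every tensor to a rank one tensor. For almost every fixed tensor, the limit for $\|\cdot\|_{\sigma,d}$ tends to the best rank one direction as $d\to\infty$.

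\section{Isoparametric submanifolds}\label{sec:iso}
This section collects the known results from submanifold geometry that we use. General references are \cite{PT} and \cite{BCO}.

\subsection{Constant principal curvatures}
A submanifold of $\R^N$ has {\bf constant principal curvatures} if the eigenvalues of $A_{\xi(t)}$ are constant for every parallel normal field $\xi(t)$ along every curve. A closed connected submanifold $Y$ is {\bf isoparametric} if, in addition, its normal bundle has a global parallel frame. For every parallel normal field $\xi$ on such a $Y$, the set $\{y+\xi(y):y\in Y\}$ is a closed connected submanifold. We call it a {\bf leaf}. A leaf is either isoparametric itself, or it has smaller dimension and is called a focal manifold of $Y$.

\begin{theorem}[Heintze, Olmos, Thorbergsson \cite{HOT}; Terng \cite{Terng87}]\label{thm:HOT}
Every point of a submanifold with constant principal curvatures has a neighborhood in it that is an open subset of a leaf.
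\end{theorem}
Here \cite{HOT} provides a piece of an isoparametric submanifold, and \cite{Terng87} extends that piece to a complete one.

\begin{example}
Each connected component of the set of $p\times q$ matrices with prescribed singular values is a leaf. So is the set of symmetric matrices with prescribed eigenvalues. This covers the three iterations at the start of Section~\ref{sec:intro}.
\end{example}

\begin{example}\label{ex:clifford}
Let $Q_0,\dots,Q_m$ be symmetric matrices with $Q_iQ_j+Q_jQ_i=2\delta_{ij}I$. Ferus, Karcher and M\"unzner \cite{FKM} studied the sets
$$X=\{x:\|x\|=1,\ Q_ix\cdot x=0\text{ for all }i\}.$$
For infinitely many choices of the $Q_i$, this is a leaf that is not an orbit of a group of rigid motions. Consider
$$\theta(u)=\tfrac32u-\tfrac12\|u\|^2u-\tfrac12\sum_i(Q_iu\cdot u)Q_iu.$$
A vector in $N_x$ has the form $ax+bQx$, where $Q=\sum c_iQ_i$ and $\sum c_i^2=1$. The map $\theta$ preserves the plane spanned by $x$ and $Qx$, and it acts on each of $a+b$ and $a-b$ by $s\mapsto(3s-s^3)/2$. So $\theta$ is exact near $X$.
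\end{example}

\subsection{Sections}
After a rigid motion, every leaf has the form $X_0\times\R^a\subseteq\R^{N_0}\times\R^a$. Here $X_0$ is a leaf of a compact isoparametric submanifold $Y\subseteq\R^{N_0}$ whose affine normal spaces all pass through the origin. These normal spaces $\Sigma_y$, $y\in Y$, are called {\bf sections}. Fix one section $\Sigma$.

\begin{theorem}[\cite{Terng85,HPT,PT}]\label{thm:sections}
The following statements hold.
\begin{enumerate}
\item The leaves of $Y$ partition $\R^{N_0}$, and the sections cover it. Parallel transport gives linear isometries $\tau_y:\Sigma\to\Sigma_y$, smooth in $y$, such that $z$ and $\tau_yz$ always lie on the same leaf.
\item There is a finite reflection group $W$ on $\Sigma$ such that each leaf meets $\Sigma$ in exactly one $W$-orbit. If $z$ lies on no reflection hyperplane, then the normal space at $\tau_yz$ of the leaf through this point is $\Sigma_y$.
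\item Every $W$-invariant polynomial $q$ on $\Sigma$ extends to a polynomial $\widehat q$ on $\R^{N_0}$ that is constant on the leaves.
\item If $u\in\Sigma_y$, then $\dist(u,X_0)=\dist(u,X_0\cap\Sigma_y)$.
\item Leaves are taut. In particular, if $f_u$ is a Morse function on $X_0$, then it has exactly one local minimum.
\end{enumerate}
\end{theorem}
We note two consequences. First, the gradient of $\widehat q$ is normal to the leaves, so (2) and continuity give
\begin{equation}\label{eq:grad}
\nabla\widehat q(\tau_yz)=\tau_y\nabla q(z)\qquad\text{for all }y\in Y,\ z\in\Sigma.
\end{equation}
Second, invariant polynomials separate $W$-orbits, so every leaf is a real algebraic set. A smooth semialgebraic manifold is analytic (\cite[Chapter 8]{BCR}). Since leaves are connected, they are irreducible varieties.

\section{From exact amplification to curvature}\label{sec:nec}
\subsection{Orthogonality of critical points}
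We begin with an example that shows the obstruction.

\begin{example}\label{ex:222}
Let $X$ be the set of unit rank one matrices. The critical points of a general matrix $\sum\lambda_ia_ib_i^T$, written in its singular value decomposition, are the matrices $\pm a_ib_i^T$. Each of them lies in the normal space at every other one.

Now let $X$ be the set of unit rank one tensors in $\R^{2\times2\times2}$. Parametrize the three factors by angles $\alpha_1,\alpha_2,\alpha_3$. For $u=\e_1^{\otimes3}+\e_2^{\otimes3}$, the function $f_u$ is a constant minus $\prod\cos\alpha_i+\prod\sin\alpha_i$. It has nondegenerate critical points at $x=\e_1^{\otimes3}$ and $y=2^{-3/2}(\e_1+\e_2)^{\otimes3}$. The difference $y-x$ is not orthogonal to $\e_2\otimes\e_1\otimes\e_1\in T_x$.
\end{example}

\begin{definition}
The variety $X$ has the {\bf orthogonality property} if $x-y\in N_x\cap N_y$ whenever $x$ and $y$ are nondegenerate critical points of the same $u\in\R^N$.
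\end{definition}
Equivalently, $y$ remains a critical point when $u$ moves along the line through $u$ and $x$. This is the property behind deflation for matrices.

\begin{proposition}\label{prop:orth}
If an amplification map is exact near a point $x_0\in X^\circ$, then $X$ has the orthogonality property.
\end{proposition}
\begin{proof}
Call a polynomial map $V:\R^N\to\R^N$ {\em normal} if $P_xV(u)=0$ for all $(x,u)\in\mathcal C$. By the identity principle, it suffices to check this on the pairs $(\pi(u),u)$ with $u$ near $x_0$. Choose normal maps $V_1,\dots,V_\ell$, with $\ell$ as large as possible, such that
$$\omega=V_1\wedge\cdots\wedge V_\ell$$
is not identically zero. Then $V\wedge\omega=0$ for every normal map $V$. On the dense open set $\Omega=\{\omega\neq0\}$, let $L(u)$ be the span of the vectors $V_i(u)$. We have $L(u)\subseteq N_x$ for every critical point $x$ of $u$.

Let $\theta$ be exact on a small neighborhood $U$ of $x_0$. Since $\theta^t(x_0)\to x_0$ and $\theta$ is continuous at $x_0$, we have $\theta(x_0)=x_0$. Fix $t$. If $u$ is close enough to $x_0$, then $\theta^t(u)\in U$. The orbits of $u$ and $\theta^t(u)$ have the same limit, so $\pi(\theta^t(u))=\pi(u)$. Hence $\theta^t(u)-u\in N_{\pi(u)}$.

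In case (a) of Definition~\ref{def:exact}, this says that $\theta^t-\id$ becomes a normal map after clearing denominators. In case (b) we have $x\in N_x$ for all $x\in X^\circ$, and $\theta^t(u)$ is a positive multiple of $\Phi^t(u)$. So $\id$ and $\Phi^t$ are normal maps. In both cases we get
\begin{equation}\label{eq:inL}
\theta^t(u)-u\in L(u)\qquad\text{for all }u\in U\cap\Omega\text{ and all }t.
\end{equation}
Letting $t\to\infty$ gives $\pi(u)-u\in L(u)$. Thus $(x-u)\wedge\omega(u)$ vanishes on a nonempty open subset of $\mathcal C$, and therefore on all of $\mathcal C$.

It follows that $x-u\in L(u)$ for {\em every} critical point $x$ of every $u\in\Omega$. If $x$ and $y$ are two such points, then $x-y\in L(u)\subseteq N_x\cap N_y$. Nondegenerate critical points move continuously with $u$, so the conclusion extends to the nondegenerate critical points of an arbitrary $u$.
\end{proof}

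\begin{remark}
Changing the map from step to step does not help. Suppose that $\pi$ is the pointwise limit, near $x_0$, of rational maps $\Psi_t$ with $\pi\circ\Psi_t=\pi$. Then (\ref{eq:inL}) holds with $\Psi_t$ in place of $\theta^t$, and the rest of the proof is the same.
\end{remark}

\subsection{Spheres of critical points}
The next proposition is the main step. We show that a principal curvature can be read off from a pair of critical points, and that the orthogonality property makes this pair move rigidly.

\begin{proposition}\label{prop:cpc}
If $X$ has the orthogonality property, then $X^\circ$ has constant principal curvatures.
\end{proposition}
\begin{proof}
We work on the normal bundle $\mathcal N=\{(x,\xi):x\in X^\circ,\ \xi\in N_x\}$, which has dimension $N$. The velocity of a parallel normal field is called a {\em horizontal} vector. We have to show that the functions $\tr(A_\xi^j)$ have derivative zero along horizontal vectors. It suffices to do this on a dense subset of $\mathcal N$.

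The number of distinct eigenvalues of $A_\xi$ is locally constant on a dense open set. There the eigenvalues are smooth functions with locally constant multiplicities. Let $\lambda$ be one of them, of multiplicity $m$. The set $\{\lambda\neq0\}$ and the interior of $\{\lambda=0\}$ together are dense, so we may work near a point where $\lambda\neq0$. After scaling $\xi$ by a constant, $\lambda=1$ at this point. Since $\lambda$ is homogeneous of degree one in $\xi$, the set $D=\{\lambda=1\}$ is a smooth hypersurface.

Let $\varepsilon(x,\xi)=x+\xi$. Split the tangent space of $\mathcal N$ into its horizontal part $T_x$ and its vertical part $N_x$. Then
\begin{equation}
d\varepsilon(v,\eta)=(I-A_\xi)v+\eta.
\end{equation}
At a point of $D$, the kernel $K$ of $d\varepsilon$ is the $m$-dimensional eigenspace of $A_\xi$ for the eigenvalue~1, viewed as a space of horizontal vectors.

\medskip\noindent{\em Step 1: $K$ is tangent to $D$.}
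For a horizontal vector $v$ and $w,w'\in K$, differentiating the eigenvalue equation gives
$$d\lambda(v)\,(w\cdot w')=\big((\nabla_vA)_\xi w\big)\cdot w'.$$
By the Codazzi equation, the right-hand side is symmetric in $v$ and $w$. Suppose that $m\geq2$ and $v\in K$. Taking $w=w'$ to be a unit vector in $K$ orthogonal to $v$ gives $d\lambda(v)=d\lambda(w)(v\cdot w)=0$.

Suppose that $m=1$ and $d\lambda$ does not vanish on $K$. The Jacobian determinant of $\varepsilon$ is $1-\lambda$ times a nonvanishing function, so $\varepsilon$ has a fold singularity at this point. In suitable coordinates it is $(s_1,\dots,s_N)\mapsto(s_1^2,s_2,\dots,s_N)$. Hence there are distinct points $y,z$, arbitrarily close to $x$, that are nondegenerate critical points of the same point of $\R^N$. The orthogonality property gives $P_y(y-z)=0$. This is impossible, because $\|P_y(y-z)\|/\|y-z\|\to1$ as $y,z\to x$ on a submanifold.

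\medskip\noindent{\em Step 2: the fibers of $\varepsilon$ on $D$ are pieces of round spheres.}
By Step 1, the restriction of $\varepsilon$ to $D$ has constant rank $N-1-m$. After shrinking $D$, it is a submersion with connected $m$-dimensional fibers onto a submanifold $Z\subseteq\R^N$. Put $u=x+\xi$ and $\rho=\frac12\|\xi\|^2$. Along any curve in $D$ we have $\xi\cdot\dot x=0$, and so
$$\dot\rho=\xi\cdot\dot\xi=\xi\cdot\dot u.$$
Therefore $\rho$ descends to a function on $Z$, and its gradient $\nabla\rho(u)$ is the projection of $\xi$ onto the tangent space $T_uZ$. Let $c=u-\nabla\rho(u)$. As $(x,\xi)$ runs through the fiber over $u$, the point $x=u-\xi$ stays in the $(m+1)$-dimensional affine space $c+(T_uZ)^\perp$, and $\|x-c\|^2=2\rho-\|\nabla\rho\|^2$ is constant. So these points $x$ form an open subset $S_0$ of a round $m$-sphere $S$ with center $c$. Define the antipode
$$x'=2c-x.$$
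It is a smooth function on $D$, and $x'\neq x$.

\medskip\noindent{\em Step 3: for most points of $D$, the antipode is a critical point of corank $m$.}
The sphere $S$ is irreducible and $S_0$ is Zariski dense in it. Hence $S\subseteq X$. The regular function $y\mapsto P_y(u-y)$ vanishes on $S_0$, so all points of $S\cap X^\circ$ are critical points of $u$. At such a point the kernel of the Hessian contains the tangent space of $S$, so the Hessian has rank at most $n-m$. The rank equals $n-m$ on $S_0$, and hence on a nonempty Zariski open subset $S_1$ of $S\cap X^\circ$. This subset is dense in $S$.

Let $D'\subseteq D$ be the set of points whose antipode lies in the corresponding set $S_1$. It is dense in every fiber. It is also open, because $X^\circ$ is open in $X$ and rank is lower semicontinuous.

\medskip\noindent{\em Step 4: on $D'$ we have $x'-x\in N_x\cap N_{x'}$.}
Let $u_s=u-s\xi$. For small $s\neq0$, the operator $I-(1-s)A_\xi$ is invertible, so $x$ is a nondegenerate critical point of $u_s$. Up to a constant,
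$$f_{u_s}=f_u+sg,\qquad\text{where } g(y)=\xi\cdot y.$$
We have $\xi=(u-c)+(c-x)$, and $u-c$ is orthogonal to the affine span of $S$. So $g(y)$ equals $(c-x)\cdot y$ plus a constant on $S$. This function has a nondegenerate maximum on $S$ at $x'$.

Choose coordinates $(a,b)$ on $X^\circ$, centered at $x'$, in which $S=\{b=0\}$. By Step 3, the Hessian of $f_u$ in the variables $b$ is invertible. So the equation $\partial_b(f_u+sg)=0$ has a smooth solution $b(a,s)$ with $b(a,0)=0$. Substituting it into $f_u+sg$ gives a constant plus $s\,\widetilde g(a,s)$, where $\widetilde g$ is smooth and $\widetilde g(a,0)=g(a,0)$. The nondegenerate critical point $a=0$ of $\widetilde g(\,\cdot\,,0)$ persists for small $s$. Thus, for small $s\neq0$, the point $u_s$ has a nondegenerate critical point $y_s$, and $y_s\to x'$ as $s\to0$. The orthogonality property gives $y_s-x\in N_x\cap N_{y_s}$. Now let $s\to0$.

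\medskip\noindent{\em Step 5: $\lambda$ is constant along parallel fields.}
For $(x,\xi)$ near $D$, let $u=x+\xi/\lambda$, let $x'$ be the antipode attached to $(x,\xi/\lambda)\in D$, and put $w=x'-x$. The equality $\|u-x'\|=\|u-x\|$ says that
\begin{equation}\label{eq:lambda}
\lambda=\frac{2\,\xi\cdot w}{\|w\|^2}.
\end{equation}
Restrict to the dense open set where $(x,\xi/\lambda)\in D'$. There $w\in N_x\cap N_{x'}$. Since $\xi/\lambda=(u-x')+w$, we also have $\xi\in N_x\cap N_{x'}$. Along a parallel normal field, $\dot w=\dot x'-\dot x$ lies in $T_{x'}+T_x$, so it is orthogonal to $w$ and to $\xi$. Moreover, $\dot\xi\in T_x$ is orthogonal to $w$. So the numerator and the denominator in (\ref{eq:lambda}) both have derivative zero.
\end{proof}

\section{Construction and classification}\label{sec:con}
\subsection{Two lemmas on iteration}
The following lemmas will be used here and in Section~\ref{sec:tensor}. They are versions of results in \cite{AMA} and \cite{Lee}. We include the short proofs because our functions have poles and our maps need not be invertible.

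\begin{lemma}\label{lem:loj}
Let $F$ be real analytic on an open subset of a Euclidean space, and let $z_0,z_1,\dots$ lie in a compact subset of its domain. Suppose that
\begin{equation}\label{eq:ascent}
F(z_{t+1})-F(z_t)\geq\tfrac12\|\nabla F(z_t)\|\,\|z_{t+1}-z_t\|
\end{equation}
for all $t$, and that $z_{t+1}=z_t$ whenever $\nabla F(z_t)=0$. Then the sequence converges.
\end{lemma}
\begin{proof}
Let $z$ be an accumulation point. The numbers $g_t=F(z)-F(z_t)$ decrease to $0$. If one of them is $0$, then the sequence is eventually constant. Otherwise, the {\L}ojasiewicz inequality gives $c>0$, $0<\alpha<1$ and a ball around $z$ in which $\|\nabla F(z_t)\|\geq cg_t^{1-\alpha}$. For $z_t$ in this ball,
$$g_t^\alpha-g_{t+1}^\alpha\geq\alpha g_t^{\alpha-1}(g_t-g_{t+1})\geq\tfrac12\alpha c\,\|z_{t+1}-z_t\|.$$
The left-hand sides telescope. So once $z_t$ is close enough to $z$, the sequence stays in the ball and has finite length.
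\end{proof}

We call a fixed point of a map {\em unstable} if the derivative there is self-adjoint and has an eigenvalue larger than $1$.

\begin{lemma}\label{lem:avoid}
Let $\phi$ be a real analytic map from an affine space or a sphere of positive dimension to itself. Suppose that its Jacobian determinant is not identically zero. Then the points whose orbits converge to an unstable fixed point form a null set.
\end{lemma}
\begin{proof}
Use the tangent space at an unstable fixed point as a chart. Let $E^+$ be the sum of the eigenspaces of the derivative for eigenvalues of absolute value $>1$, and let $E^-$ be its orthogonal complement. Let $\mu>1$ be the least absolute value of an eigenvalue on $E^+$, and choose $0<\eta<(\mu-1)/4$. On a small ball, $\phi$ differs from its derivative by an $\eta$-Lipschitz map.

Let $\delta=\delta^++\delta^-$ be the difference of two points of the ball, and suppose that $\|\delta^+\|>\|\delta^-\|$. The difference of their images has an $E^+$-part of length at least $(\mu-2\eta)\|\delta^+\|$ and an $E^-$-part of length at most $(1+2\eta)\|\delta^+\|$. So the inequality persists and $\delta^+$ grows geometrically, until one of the orbits leaves the ball. Hence the points whose orbits never leave the ball lie on a Lipschitz graph over $E^-$, which is a null set.

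Countably many such balls cover the unstable fixed points. The Jacobian determinant vanishes only on a null set, so preimages of null sets under the iterates of $\phi$ are null.
\end{proof}

\subsection{Exact maps for a leaf}
\begin{proposition}\label{prop:construct}
Let $X$ be a leaf.
\begin{enumerate}
\item For every $m\geq2$ there is a polynomial map $\theta$ that is exact near $X$ and satisfies $\|\theta(u)-\pi(u)\|=O(\|u-\pi(u)\|^m)$.
\item There is a rational map without real poles that is exact near $X$ and exact at almost every point of $\R^N$.
\end{enumerate}
\end{proposition}
\begin{proof}
We use the identity map on the factor $\R^a$, so we may assume that $X=X_0$ is as in Theorem~\ref{thm:sections}. Let $C=X\cap\Sigma$. This is a finite $W$-orbit.

(1) By Hermite interpolation there is a polynomial $q$ on $\Sigma$ with
$$q(z)=\tfrac12\|z-x\|^2+O(\|z-x\|^{m+1})\qquad\text{at every }x\in C.$$
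Averaging over $W$ preserves this, so we may take $q$ to be invariant. Let $\theta=\id-\nabla\widehat q$. By (\ref{eq:grad}), $\theta$ preserves every section and acts there as a copy of $z\mapsto z-\nabla q(z)$. Near $x\in C$ this map is $x+O(\|z-x\|^m)$, so its iterates converge to $x$. By Theorem~\ref{thm:sections}(4), this limit is the nearest point of $X$.

(2) Choose an integer $j\geq2$ with $2j>\dim\Sigma$. On $\Sigma$ define
\begin{equation}
F(z)=\sum_{x\in C}\|z-x\|^{2-2j},\quad B(z)=\sum_{x\in C}\|z-x\|^{-2j},\quad
\phi(z)=\frac1{B(z)}\sum_{x\in C}\frac{x}{\|z-x\|^{2j}}.
\end{equation}
This is a mean shift iteration (\cite{CM}) with a singular kernel. We have
\begin{equation}\label{eq:shift}
\nabla F(z)=(2j-2)B(z)\,(\phi(z)-z).
\end{equation}
The polynomials $q=\prod_{x\in C}\|z-x\|^2$ and $b_i=\sum_{x\in C}\prod_{x'\in C\setminus\{x\}}\|z-x'\|^{2i}$ are $W$-invariant, and $b_i>0$ everywhere. Since $F=b_{j-1}/q^{j-1}$ and $B=b_j/q^j$, we get
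$$\phi=\id+\frac{q\,\nabla b_{j-1}-(j-1)\,b_{j-1}\nabla q}{(2j-2)\,b_j}.$$
Replace each invariant by its extension. This gives a rational map $\theta$ on $\R^N$ without real poles, and $\theta(\tau_yz)=\tau_y\phi(z)$. Near $x\in C$ we have $\phi(z)=x+O(\|z-x\|^{2j})$, so $\theta$ is exact near $X$ as in (1).

The map $(y,z)\mapsto\tau_yz$ is a smooth surjection between manifolds of equal dimension, so it sends null sets to null sets. It remains to show that, for almost every $z\in\Sigma$, the orbit of $z$ under $\phi$ converges to the point of $C$ nearest to $z$. This is clear if $|C|=1$, so assume that the affine span $H$ of $C$ has dimension $r\geq1$.

First, $\phi$ preserves each closed chamber of $W$. Indeed, let $s$ be a reflection in $W$ with root $\alpha$, and suppose that $\alpha\cdot z\geq0$. If $\alpha\cdot x>0$, then $z$ is at least as close to $x$ as to $sx$. So $x$ has at least the weight of $sx$ in $\phi(z)$, and $\alpha\cdot\phi(z)\geq0$. A closed chamber contains exactly one point of $C$, and this is a nearest point of $C$ for every point of the chamber. It therefore suffices to show that almost every orbit converges to some point of $C$.

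Next we show that all orbits converge. After one step an orbit lies in the convex hull of $C$. If it accumulates at a point of $C$, then it converges to that point. Otherwise it stays in a compact subset of $H\setminus C$. For $z'=\phi(z)$, convexity of $s\mapsto s^{1-j}$ gives
$$F(z')-F(z)\geq(j-1)\sum_{x\in C}\frac{\|z-x\|^2-\|z'-x\|^2}{\|z-x\|^{2j}}=(j-1)B(z)\|z'-z\|^2.$$
By (\ref{eq:shift}) this is (\ref{eq:ascent}). So the orbit converges to a fixed point in $H\setminus C$ by Lemma~\ref{lem:loj}.

At such a fixed point, the derivative of $\phi|_H$ is the identity plus a positive multiple of the Hessian of $F|_H$. The trace of this Hessian is $(2j-2)(2j-r)B>0$. So the fixed point is unstable.

Finally, we check the hypothesis of Lemma~\ref{lem:avoid}. Put the origin of $H$ at the centroid of $C$ and substitute $z=v/\|v\|^2$. The weight of $x$ is then proportional to $(1-2x\cdot v+\|x\|^2\|v\|^2)^{-j}$, so
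$$\phi(z)=\frac{2j}{|C|}\sum_{x\in C}(x\cdot v)\,x+O(\|v\|^2).$$
The linear term is invertible on $H$. Hence the Jacobian determinant of $\phi|_H$ is not identically zero, and almost every orbit in $H$ converges to a point of $C$. Also $\phi:\Sigma\to H$ is a submersion almost everywhere, so the same holds for almost every orbit in $\Sigma$.
\end{proof}

\subsection{The classification}
\begin{theorem}\label{thm:main}
For an irreducible real algebraic variety $X\subseteq\R^N$, the following statements are equivalent.
\begin{enumerate}
\item Some amplification map is exact near some nonsingular point of $X$.
\item $X$ has the orthogonality property.
\item $X$ is an isoparametric submanifold or a focal manifold of one.
\item For every $m\geq2$, some polynomial map is exact near $X$ and converges there with order at least $m$.
\item Some rational map without real poles is exact near $X$ and at almost every point of $\R^N$.
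\end{enumerate}
\end{theorem}
\begin{proof}
Proposition~\ref{prop:orth} shows that (1) implies (2). If (2) holds, then Proposition~\ref{prop:cpc} and Theorem~\ref{thm:HOT} give a nonempty open subset of $X^\circ$ that is also open in a leaf. Both $X$ and the leaf are the Zariski closure of this subset, which proves (3). Proposition~\ref{prop:construct} shows that (3) implies (4) and (5). Each of these implies (1).
\end{proof}

In particular, a model with an exact amplification map is a smooth manifold. It also has no spurious local solutions, in the following sense.

\begin{corollary}\label{cor:taut}
If some $f_u$ has two distinct nondegenerate local minima on $X^\circ$, then no amplification map is exact near any nonsingular point of $X$.
\end{corollary}
\begin{proof}
Both minima persist when $u$ is perturbed so that $f_u$ becomes a Morse function. By Theorem~\ref{thm:sections}(5), $X$ is not a leaf.
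\end{proof}

Analytic maps do not give any further smooth models.

\begin{proposition}\label{prop:analytic}
Let $X\subseteq\R^N$ be a closed connected real analytic submanifold. If a real analytic map $\theta:\R^N\to\R^N$ is exact near a point of $X$, then $X$ is a leaf.
\end{proposition}
\begin{proof}
Put $X^\circ=X$. The proof that (1) implies (3) used algebraicity in three places. In Proposition~\ref{prop:orth}, use analytic maps $V$. The identity principle holds for analytic functions because $\mathcal C$ is connected.

In Step 3 of Proposition~\ref{prop:cpc}, consider the points of $S$ that have a neighborhood in $S$ contained in $X$. They form a nonempty open set. This set is also closed, because $X$ is closed and is locally defined by analytic equations. So $S\subseteq X$, and the other assertions of that step follow by analytic continuation on the connected sphere $S$.

Lastly, the same argument shows that two closed connected analytic submanifolds with a common nonempty open subset are equal.
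\end{proof}

\subsection{The error of an inexact map}
The degree of a polynomial map limits how close it can come to being exact.

\begin{proposition}\label{prop:order}
Let $\theta$ be an amplification map of the form $\Phi$ or $\Phi/\|\Phi\|$, where $\Phi$ is a polynomial map of degree $D\geq1$. Suppose that $\Lambda(u)=\lim_t\theta^t(u)$ exists for all $u$ near $x_0\in X^\circ$, and that for some constant $c$,
\begin{equation}\label{eq:order}
\|\Lambda(u)-\pi(u)\|\leq c\,\|u-\pi(u)\|^{D+1}
\end{equation}
for these $u$. Then $\theta$ is exact near $x_0$, and so $X$ is a leaf.
\end{proposition}
\begin{proof}
For $x\in X$ near $x_0$ we have $\Lambda(x)=x$, and hence $\theta(x)=x$. Let $u=x+\xi$ with $\xi\in N_x$ small, and put $u'=\theta(u)$ and $y=\pi(u')$. We have $\|u'-x\|=O(\|\xi\|)$ and $\Lambda(u')=\Lambda(u)$. Applying (\ref{eq:order}) to $u$ and to $u'$ gives $\|y-x\|=O(\|\xi\|^{D+1})$. Since $P_y(u'-y)=0$, it follows that $P_x(u'-x)=O(\|\xi\|^{D+1})$.

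Up to the normalizing factor, if there is one, $P_x(u'-x)$ is a polynomial in $\xi$ of degree at most $D$. (In the normalized case we use $P_xx=0$.) So it is identically zero, and $\theta$ maps $x+N_x$ into itself. Therefore $w=\Lambda(u)$ lies in $x+N_x$. It is close to $x$, so $\pi(w)=x$. It is also a fixed point, so (\ref{eq:order}) gives $\|w-x\|\leq c\|w-x\|^{D+1}$. Hence $w=x$.
\end{proof}

\section{Low rank amplification}\label{sec:tensor}
\subsection{No exact amplification in order at least 3}
\begin{theorem}\label{thm:notensor}
Let $X$ be one of the following sets:
\begin{enumerate}
\item the unit tensors $v_1\otimes\cdots\otimes v_k$ in $\R^{p_1\times\cdots\times p_k}$, where all $p_i\geq2$;
\item the tensors $v^{\otimes k}$ with $\|v\|=1$ in the symmetric power $S^k\R^p$, where $p\geq2$;
\item the unit tensors $v_1\wedge\cdots\wedge v_k$ in the exterior power $\bigwedge^k\R^p$, where $p\geq2k$.
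\end{enumerate}
Then some amplification map is exact near a point of $X$ if and only if $k\leq2$. For $k\geq3$, no rational map and no everywhere defined real analytic map is exact near a point of $X$, even if distances are measured with a different inner product.
\end{theorem}
\begin{proof}
Each $X$ is an orbit of a compact connected linear group, so it is an irreducible nonsingular real algebraic variety. For $k=1$ it is a sphere. For $k=2$ it is a connected orbit of matrices, symmetric matrices or skew-symmetric matrices under orthogonal changes of basis. These are leaves.

Let $k\geq3$. Take $x=\e_1^{\otimes k}$ and $y=\e_2^{\otimes k}$ in the first two cases. Take $x=\e_1\wedge\cdots\wedge\e_k$ and $y=\e_{k+1}\wedge\cdots\wedge\e_{2k}$ in the third. On $X$ we have $x\cdot z=1-\frac12\|z-x\|^2$, while $y\cdot z$ vanishes to order $k$ at $z=x$. So the linear function $\ell(z)=(x+y)\cdot z$ has a nondegenerate local maximum on $X$ at $x$, and likewise at $y$.

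For any inner product $\langle\cdot,\cdot\rangle$, write $\ell=\langle w,\cdot\rangle$. Up to a constant, $f_{Rw}/R$ is $-\ell(z)+\langle z,z\rangle/(2R)$. For large $R$ this function has two nondegenerate local minima. As in Corollary~\ref{cor:taut}, $X$ is not a leaf. Now apply Theorem~\ref{thm:main} and Proposition~\ref{prop:analytic}.
\end{proof}

For $k\geq3$, Proposition~\ref{prop:order} shows that the limit of a cubic map cannot have error $O(\dist(u,X)^4)$ near $X$. For 3-way tensors, error of order 3 is attained.

\begin{example}
For $\T=(t_{abc})$ define
\begin{equation}
\Delta(\T)_{abc}=\sum_{d,e,f}t_{ade}\,t_{fbe}\,t_{fdc}.
\end{equation}
This is the triangle diagram of \cite{TGND}, a quarter of the gradient of the tetrahedron invariant. It commutes with orthogonal changes of basis and treats the three modes symmetrically. In suitable bases, a tensor near $X$ is a positive multiple of $\T=\e_1^{\otimes3}+\E$, where $\e_1^{\otimes 3}$ is its nearest point. The entries of $\E$ with at least two indices equal to $1$ are zero.

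Only those entries of $\E$ occur in the linear terms of $\Delta(\T)$, so $\Delta(\T)=\e_1^{\otimes3}+O(\|\E\|^2)$. The tangential entries are $\Delta(\T)_{a11}$ for $a\neq1$ and their analogs in the other modes. In $\Delta(\T)_{a11}$ the terms with $f=1$ vanish, and the others are cubic in $\E$. So one step of $\Delta/\|\Delta\|$ reduces the distance to $X$ to $O(\|\E\|^2)$ and moves the nearest point by $O(\|\E\|^3)$. The iterates converge quadratically, and the limit has error $O(\|\E\|^3)$.
\end{example}

\subsection{Convergence to rank one}
From now on $X$ is the set of unit rank one tensors in $\R^{p_1\times\cdots\times p_k}$, with $k\geq2$ and all $p_i\geq2$. We recall the norms of \cite{TGND}. For even $d$, the polynomial $\|\T\|_{\sigma,d}^d$ is a positive multiple of
\begin{equation}
h_d(\T)=\int\big(\T\cdot(v_1\otimes\cdots\otimes v_k)\big)^d\,dv_1\cdots dv_k,
\end{equation}
where each $v_i$ is uniformly distributed on a unit sphere. For $k=3$, let the matrices $T_1,\dots,T_{p_1}$ be the slices of $\T$ in the first mode. The polynomial $5\|\T\|_\#^4$ is
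\begin{equation}
h_\#(\T)=\sum_{i,j}\kappa(T_i,T_j),\qquad
\kappa(A,B)=(A\cdot B)^2+\|A^TB\|^2+\|AB^T\|^2+2\tr(AB^TAB^T).
\end{equation}
It is symmetric in the three modes, and it is the fourth power of a norm by \cite[Section 4.4]{TGND}. So each of these functions $h$ is convex and is positive away from $0$. Its amplification map is $\theta=\nabla h/\|\nabla h\|$.

\begin{lemma}\label{lem:saddle}
Let $h=h_d$ with $d\geq4$ even, or let $k=3$ and $h=h_\#$. If $\T$ is a critical point of $h$ on the unit sphere and has rank $>1$, then the Hessian of $h$ on the sphere has a positive eigenvalue at $\T$.
\end{lemma}
\begin{proof}
Some flattening of $\T$ has rank at least 2. After permuting modes and slices, we may assume that $T_1$ and $T_2$ are linearly independent. Let $A=T_1/\|T_1\|$ and $B=T_2/\|T_2\|$. Define a curve $\T(s)$ on the unit sphere by replacing these two slices with
$$(\|T_1\|^2+s)^{1/2}A\qquad\text{and}\qquad(\|T_2\|^2-s)^{1/2}B.$$
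It suffices to show that $h(\T(s))$ has a positive second derivative at $s=0$.

For $h_d$, write $v=v_2\otimes\cdots\otimes v_k$ and integrate over $v_1$ first. Up to a positive constant,
$$h_d(\T(s))=\int\Big(\sum_i(T_i\cdot v)^2+s\big((A\cdot v)^2-(B\cdot v)^2\big)\Big)^{d/2}\,dv_2\cdots dv_k.$$
The coefficient of $s$ inside the parentheses is the product of the nonzero multilinear forms $(A-B)\cdot v$ and $(A+B)\cdot v$. So it is nonzero almost everywhere, as is $\sum_i(T_i\cdot v)^2$. Since $d/2\geq2$, the second derivative is positive.

The function $h_\#(\T(s))$ is quadratic in $s$, with leading coefficient $\kappa(A,A)+\kappa(B,B)-2\kappa(A,B)$. Put $a=\|AA^T\|$ and $b=\|BB^T\|$. Then $\kappa(A,A)=1+4a^2$ and $\kappa(B,B)=1+4b^2$. By the Cauchy--Schwarz inequality, each of $\|A^TB\|^2$, $\|AB^T\|^2$ and $\tr(AB^TAB^T)$ is at most $ab$. So the leading coefficient is at least
$$2-2(A\cdot B)^2+4(a-b)^2,$$
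which is positive.
\end{proof}

\begin{theorem}\label{thm:rankone}
Let $h=h_d$ with $d\geq4$ even, or let $k=3$ and $h=h_\#$. The iterates $\theta^t(\T)$ converge for every $\T\neq0$. For almost every $\T$ the limit has rank one.
\end{theorem}
\begin{proof}
We may work on the unit sphere. Let $d$ be the degree of $h$, let $F=h/\|\cdot\|^d$, and let $\T'=\theta(\T)$. As in the analysis of the convex power method (\cite{KR}), convexity gives
$$h(\T')-h(\T)\geq\nabla h(\T)\cdot(\T'-\T)=\tfrac12\|\nabla h(\T)\|\,\|\T'-\T\|^2.$$
The vector $\nabla F(\T)$ is the component of $\nabla h(\T)$ orthogonal to $\T$, so its length is at most $\|\nabla h(\T)\|\,\|\T'-\T\|$. If it is zero, then $\T'=\T$, because $\nabla h(\T)\cdot\T=d\,h(\T)>0$. By Lemma~\ref{lem:loj}, every orbit converges to a fixed point.

At a fixed point, the derivative of $\theta$ is the identity plus $\|\nabla h\|^{-1}$ times the Hessian of $h$ on the sphere. By Lemma~\ref{lem:saddle}, all fixed points of rank $>1$ are unstable.

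The map $\theta$ is surjective. Indeed, for a unit tensor $\mathcal S$, a maximizer of $\mathcal S\cdot\T$ on $\{h=1\}$ has $\nabla h(\T)$ equal to a positive multiple of $\mathcal S$. By Sard's theorem, the Jacobian determinant of $\theta$ is not identically zero. Now apply Lemma~\ref{lem:avoid}.
\end{proof}

\subsection{The limit for large degree}
Let $\theta_d$ be the amplification map of $h_d$, and let $\Lambda_d(\T)=\lim_t\theta_d^t(\T)$. For $k\geq3$, none of these maps is exact. To show that they become exact as $d\to\infty$, we must prevent the small errors of infinitely many steps from adding up. We do this with a positivity argument.

\begin{theorem}\label{thm:larged}
For almost every $\T$, the tensors $\Lambda_d(\T)$ converge to the best rank one direction of $\T$ as $d\to\infty$ through the even integers.
\end{theorem}
\begin{proof}
The spectral norm is convex, so it is differentiable almost everywhere. Hence almost every $\T$ has a unique best rank one direction $x=x_1\otimes\cdots\otimes x_k$. By Theorem~\ref{thm:rankone}, we may also assume that $\Lambda_d(\T)\in X$ for all even $d\geq4$.

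The gradient $\nabla h_d(\T)$ is a positive multiple of the average of the points $z\in X$ with $\T\cdot z>0$, weighted by $(\T\cdot z)^{d-1}$. These weights concentrate at $x$, so $\theta_d(\T)\to x$.

Suppose that a subsequence of $\Lambda_d(\T)$ converges to $y=y_1\otimes\cdots\otimes y_k\in X$ with $y\neq x$. We claim that there are orthonormal bases of the modes in which all entries of $x$ are positive and some entry of $y$ is negative. This is clear if $y=-x$. Otherwise some $y_i$ is not parallel to $x_i$. The plane of $x_i$ and $y_i$ has an orthonormal basis in which $x_i$ has two positive coordinates and $y_i$ has coordinates of opposite signs. Extend this basis, and rotate it slightly so that all coordinates of $x_i$ are positive. In every other mode $j$, choose a basis in which $x_j$ is positive. Then $y$ has entries of both signs, which proves the claim.

The integral of a monomial over a sphere is nonnegative. So, in these bases, $h_d$ has nonnegative coefficients and $\theta_d$ preserves the set of nonzero tensors with nonnegative entries. For large $d$, all entries of $\theta_d(\T)$ are positive. Hence all entries of $\Lambda_d(\T)$ are nonnegative, which contradicts the choice of $y$.
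\end{proof}

\section{Conclusion}
Among irreducible real varieties, exact amplification is possible precisely for isoparametric submanifolds and their focal manifolds. For these models, exactness near one point already implies the existence of a map that is exact almost everywhere. Rank one tensors of order at least 3 lie outside this class. The amplification maps of \cite{TGND} still reach rank one from almost every start, but a method that is to find the best rank one approximation must do more than repeat an amplification map. Returning to the original tensor, as the alternating least squares stage of \cite{TGND} does, is one way to do so.

We have not estimated the number of iterations in Theorem~\ref{thm:rankone} or the rate in Theorem~\ref{thm:larged}. We also do not know whether the bound of Proposition~\ref{prop:order} is attained for tensors by maps of degree larger than 3.

\begin{thebibliography}{99}
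\small
\bibitem{AMA} P.-A. Absil, R. Mahony and B. Andrews, {\em Convergence of the iterates of descent methods for analytic cost functions}, SIAM J. Optim. 16 (2005).
\bibitem{BCO} J. Berndt, S. Console and C. Olmos, {\em Submanifolds and Holonomy}, 2nd ed., CRC Press, 2016.
\bibitem{BD} A. Bik and J. Draisma, {\em A note on ED degrees of group-stable subvarieties in polar representations}, Israel J. Math. 228 (2018).
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, {\em Real Algebraic Geometry}, Springer, 1998.
\bibitem{CW} S. Carter and A. West, {\em Isoparametric and totally focal submanifolds}, Proc. London Math. Soc. 60 (1990).
\bibitem{CM} D. Comaniciu and P. Meer, {\em Mean shift: a robust approach toward feature space analysis}, IEEE Trans. Pattern Anal. Mach. Intell. 24 (2002).
\bibitem{DHOST} J. Draisma, E. Horobe\c{t}, G. Ottaviani, B. Sturmfels and R. R. Thomas, {\em The Euclidean distance degree of an algebraic variety}, Found. Comput. Math. 16 (2016).
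\bibitem{FKM} D. Ferus, H. Karcher and H.-F. M\"unzner, {\em Cliffordalgebren und neue isoparametrische Hyperfl\"achen}, Math. Z. 177 (1981).
\bibitem{GND} J. Gryak, K. Najarian and H. Derksen, {\em Tensor denoising via amplification and stable rank methods}, arXiv:2301.03761.
\bibitem{HOT} E. Heintze, C. Olmos and G. Thorbergsson, {\em Submanifolds with constant principal curvatures and normal holonomy groups}, Internat. J. Math. 2 (1991).
\bibitem{Higham} N. J. Higham, {\em Functions of Matrices: Theory and Computation}, SIAM, 2008.
\bibitem{HL} C. J. Hillar and L.-H. Lim, {\em Most tensor problems are NP-hard}, J. ACM 60 (2013).
\bibitem{HPT} W.-Y. Hsiang, R. S. Palais and C.-L. Terng, {\em The topology of isoparametric submanifolds}, J. Differential Geom. 27 (1988).
\bibitem{KR} E. Kofidis and P. A. Regalia, {\em On the best rank-1 approximation of higher-order supersymmetric tensors}, SIAM J. Matrix Anal. Appl. 23 (2002).
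\bibitem{Lee} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht, {\em First-order methods almost always avoid strict saddle points}, Math. Program. 176 (2019).
\bibitem{McMullen} C. McMullen, {\em Families of rational maps and iterative root-finding algorithms}, Ann. of Math. 125 (1987).
\bibitem{McWeeny} R. McWeeny, {\em Some recent advances in density matrix theory}, Rev. Modern Phys. 32 (1960).
\bibitem{PT} R. S. Palais and C.-L. Terng, {\em Critical Point Theory and Submanifold Geometry}, Lecture Notes in Math. 1353, Springer, 1988.
\bibitem{Pinkall} U. Pinkall, {\em Dupin hypersurfaces}, Math. Ann. 270 (1985).
\bibitem{SC} A. Stegeman and P. Comon, {\em Subtracting a best rank-1 approximation may increase tensor rank}, Linear Algebra Appl. 433 (2010).
\bibitem{Terng85} C.-L. Terng, {\em Isoparametric submanifolds and their Coxeter groups}, J. Differential Geom. 21 (1985).
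\bibitem{Terng87} C.-L. Terng, {\em Submanifolds with flat normal bundle}, Math. Ann. 277 (1987).
\bibitem{Thorbergsson} G. Thorbergsson, {\em Isoparametric foliations and their buildings}, Ann. of Math. 133 (1991).
\bibitem{TGND} N. Tokcan, J. Gryak, K. Najarian and H. Derksen, {\em Algebraic methods for tensor data}, SIAM J. Appl. Algebra Geom. 5 (2021); arXiv:2005.12988.
\bibitem{Turatti} E. Turatti, {\em On tensors that are determined by their singular tuples}, SIAM J. Appl. Algebra Geom. 6 (2022).
\end{thebibliography}

\end{document}
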